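# Beyond Compressors: The Bit Complexity of Distributed Nonconvex Optimization, Down to Constant Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many bits $n$ workers must send to find a point with $\mathrm E|\nabla f|^2\le\varepsilon$, where $f$ is the average of their smooth nonconvex functions on $\mathbb R^d$. With $T_+=L_+\Delta/\varepsilon$, the answer is $\Theta(dT_+\min\{\sqrt n,T_+\})$, without logarithmic factors, in every dimension above an absolute constant. The lower bound applies to all interactive randomized protocols, with free broadcast and unlimited local computation. The dimension need not grow with $n$ or $1/\varepsilon$.

A refined version shows that the Hessian variance term $dL_\pm/\sqrt n$ in the per-worker complexity of MARINA with permutation compressors (Szlendak, Tyurin and Richtárik, 2021) is unavoidable, both for $d\ge n$ and for $d\le n$. The proof hides a multiscale valley in a space of fixed dimension and shows that a cheap protocol cannot tell it from decoys.

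## 1 Introduction

Distributed training is often limited by the number of bits the workers can send. In the nonconvex regime, better guarantees have come from better compressors: first independent ones in MARINA (Gorbunov et al., 2021), then correlated ones such as Perm$K$ (Szlendak et al., 2021). Both give a $\sqrt n$ saving over gradient descent in general, and Perm$K$ saves more when the local Hessians are similar.

Could a different correlation, or a different kind of message, do better? The question is sharpest for a fixed model trained to high accuracy. The workers can then afford to send Hessians and higher derivatives, and in the convex case cutting planes reduce the dependence on $\varepsilon$ to logarithms. We show that no improvement exists for smooth nonconvex problems.

### 1.1 The problem and assumptions

Worker $i$ holds a differentiable function $f_i:\mathbb R^d\to\mathbb R$. We seek a random $\hat x$ such that
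$$\mathrm E|\nabla f(\hat x)|^2\le\varepsilon,\qquad f:=\frac1n\sum_{i=1}^nf_i,\tag{1}$$
where $|\cdot|$ is the Euclidean norm.

**Assumption 1.** $\nabla f$ is $L_-$-Lipschitz and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Hessian variance).** For all $x,x'$,
$$\frac1n\sum_i|\nabla(f_i-f)(x)-\nabla(f_i-f)(x')|^2\le L_\pm^2|x-x'|^2.$$

The constant $L_+$ is defined like $L_\pm$, with $f_i$ in place of $f_i-f$. The smallest valid constants satisfy $\max\{L_-^2,L_\pm^2\}\le L_+^2\le L_-^2+L_\pm^2$. We write $T_-=L_-\Delta/\varepsilon$, and define $T_\pm$ and $T_+$ likewise.

**Definition 1 (Protocol).** Workers write bits on a public transcript. The transcript and the public randomness determine who speaks next, when to stop, and the output. Each bit is an arbitrary measurable function of these and of the speaker's entire function $f_i$. The *cost* is the worst-case expected total number of bits.

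As in Szlendak et al. (2021), broadcasts and the initial gradients $\nabla f_i(0)$ are free. We denote by $\mathrm{Comm}$ the least cost of achieving (1) under Assumptions 1 and 2.

### 1.2 A brief overview of the state of the art

Table 1 lists the guarantees of MARINA. The lower bounds in this literature restrict the method. Huang et al. (2022) treat zero-respecting algorithms with a worst-case compressor. Tyurin (2025) treats zero-respecting algorithms with random sparsifiers, in dimension growing with $1/\varepsilon$. Both build on the chain of Carmon et al. (2020), which spends a new dimension on each step.

For unrestricted protocols, the classical bounds come from convex problems and are logarithmic in $1/\varepsilon$ (Tsitsiklis and Luo, 1987; Korhonen and Alistarh, 2021). Babichenko et al. (2019) prove communication lower bounds for discrete local search.

In fixed dimension, the *query* complexity of finding stationary points was settled only recently. Gradient descent is optimal for $d\ge7$ (arXiv:2612.39689), and up to logarithms for $d=6$, but not below (Ou, 2027). These results prompted our question, but we do not use them. They do not imply communication bounds, since a worker can inspect its function everywhere before sending one bit.

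| Method or bound | Total communication | Unit |
|---|---|---|
| MARINA with Rand$K$ | $O(\min\{ndT_-,\ nT_-+\sqrt n\,dT_+\})$ | floats |
| MARINA with Perm$K$ | $O(\min\{ndT_-,\ (d+n)T_-+\sqrt n\,dT_\pm\})$ | floats |
| **Any protocol, $d\ge d_0$ (Theorem 1)** | $\Omega(\min\{ndT_-,\ \sqrt n\,dT_\pm,\ dT_\pm^2\})$ | bits |

*Table 1: Communication summed over all workers.*

### 1.3 Summary of contributions

**(a) A lower bound for all protocols in all dimensions $d\ge d_0$.** Theorem 1 assumes no relation between $d$, $n$ and $\varepsilon$.

**(b) A matching protocol.** A quantized variant of MARINA attains the bound up to a constant on the $L_+$-smooth class, and over most of the range of $L_\pm$ (Theorem 2 and Corollary 1).

**(c) Three tools.** We construct a long valley in fixed dimension that depends affinely on secret tables (Lemma 2). We show that a short transcript is sensitive to few table entries (Lemma 3). A decoy argument turns this into a cost of order $nd$ per step of the valley (Proposition 4).

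Several ingredients have precedents:

- Cancelling masks and cut-and-paste come from Bar-Yossef et al. (2004).
- Superposing solutions follows the idea of critical block sensitivity (Huynh and Nordström, 2012; Göös and Pitassi, 2014).
- Hiding a weak signal among many parties appears in Shamir (2014) and Braverman et al. (2016), and for finite-sum oracles in Peng et al. (2026).
- Barnes et al. (2020) bound Fisher information by communication.

Our constants are very large and are not optimized. The proof gives $d_0=32001$.

## 2 A Hidden Valley in Fixed Dimension

A smooth valley of depth $T$ has width of order at least $\sqrt T$, so an algorithm can try to follow it in long strides. We prevent this by making each coarse turn discoverable only at the end of a finer valley.

**Conventions.** Ignoring one coordinate if necessary, let $d=2h+1$ with $h\ge16000$. Write $x=(\tau,y)$, where $\tau\in\mathbb R$ is *time* and $y=(y^1,y^2)$ consists of two *registers* in $\mathbb R^h$. Fix a large absolute constant $\rho_0$ and put
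$$\rho_{j+1}=\rho_j^{1.01},\quad \theta_j=\rho_j^{1.4},\quad m_j=\lceil\rho_j^{0.015}\rceil,\quad P_j=\prod_{i<j}m_i,\quad N_j=\lceil\rho_j^{h/200}\rceil,\quad D=6h.$$
Constants $C$ do not depend on $\rho_0$. The notation $o(1)$ refers to $\rho_0\to\infty$, uniformly in all other parameters. In particular, $\sum_j\rho_j^{-a}=o(1)$ for fixed $a>0$.

### 2.1 A tree of keys

Given an integer $T\ge1$, choose $\ell$ with $P_\ell\le T<P_{\ell+1}$. Round $T$ down to a multiple of $P_\ell$, losing at most a factor of 2.

Build an ordered tree of *ordinary* and *terminal* nodes, with children one level below their parent.

- The root is ordinary and has level $\ell+1$. It has $T/P_\ell$ ordinary children followed by one terminal child.
- Every other ordinary node of level $j\ge1$ has $m_{j-1}$ ordinary children followed by one terminal child.
- The remaining nodes have no children.

There are $T$ ordinary nodes of level 0. We call them *steps*.

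Number the nodes $0,\dots,k_\star$ in depth-first preorder, so $k_\star$ is the terminal child of the root. Let $k^+$ be the first node after the subtree of $k$. We say that $k$ *retires* $s$ if $s^+=k$. Thus $k$ retires its preceding sibling and that sibling's terminal child, when these exist.

Assign a register to each node so that consecutive siblings alternate and a terminal child has its parent's register. Choose a $2\rho_j$-separated set $\mathcal U_j$ of $N_j$ points in the cube $\frac{\rho_{j+1}}{256\sqrt h}[-1,1]^h$. Each nonroot node $k$ of level $j$ has a *key* $u_k\in\mathcal U_j$, viewed as a vector of $\mathbb R^{2h}$ supported in its register. Put $u_0=u_{k_\star+1}=0$ and
$$o_k=u_k+\sum_{s\text{ proper ancestor of }k}u_s,\qquad b_k=\sum_{s\text{ retired by }k}u_s.$$

A *box* of $k$ is a product of two open balls, centered at any of the possible values of $o_k$. Its radius in the register of $k$ is $\rho_j$. Its other radius is $\rho_{j+1}/8$ if $k$ is ordinary, and $\rho_{j+2}/64$ if $k$ is terminal. The *true* box is the one centered at the actual $o_k$. Half-boxes and quarter-boxes have their radii scaled accordingly.

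Node $k$ owns the time *slot* $[t_k,t_{k+1}]$, made of three *phases* of length $\theta_j$. Here $t_0=0$ and $t_{\rm end}=t_{k_\star+1}$.

**Lemma 1.** The sets $\mathcal U_j$ exist, and the following hold.

1. The slots of a subtree rooted at level $j$ have total length at most $\rho_j^{1.5}$. Also $t_{\rm end}\le2\rho_0^{1.5}T$.
2. Different choices of the keys of $k$ and its ancestors give disjoint boxes of $k$. Each lies in the corresponding quarter-box of the parent.
3. The points $o_k+b_k$ and $o_k+u_{k+1}$ lie in the true quarter-box of $k$. For $k\ge1$, $o_k+b_k=o_{k-1}+u_k$.

During slot $k$, the floor of the valley will move from $o_k+b_k$ to $o_k+u_{k+1}$.

### 2.2 From tables to functions

Each node has a *table* of *cells*, and each cell holds a vector in $\mathbb R^D=(\mathbb R^{2h})^3$. The cells of an ordinary node are indexed by its possible keys. The cells of a terminal node are indexed by pairs (parent's key, own key). Thus every box of $k$ determines a cell. We write $\rho(k)=\rho(c)=\rho_j$ for a node $k$ of level $j$ and for its cells $c$.

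The actual keys *mark* one cell in each table. Let $z(u)$ be the collection of tables that is zero at unmarked cells and holds
$$(\mathbf 1,\ b_k/\varsigma_j,\ u_{k+1}/\varsigma_j)\in[-1,1]^D,\qquad \varsigma_j=\rho_{j+2}/\sqrt{2h},$$
at the marked cell of $k$.

Fix a smooth nondecreasing $\mu$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\mu'\le2$. Put $\zeta(t)=1-\mu(2t-1)$. For $e=1,2,3$, let $\mu_k^e(\tau)=\mu((\tau-t_k)/\theta_j-e+1)$, with $\mu_k^e=0$ for nonexistent nodes. If $k$ is the $i_k$-th child of its parent ($i_0=1$), define
$$w_k=\big[2(\tau-t_k)\mu_k^1+i_k\rho_j^{1.6}\mu_k^2\big](1-\mu^2_{k^+}),\qquad a_k=2(\tau-t_k)\mu^1_k(1-\mu^2_{k+1}).$$
Superscripts on $\mu$ are phase indices.

Now let $Z$ be arbitrary tables. Consider a box of $k$ with center $o$ and radii $r_1,r_2$, whose cell holds $(Z^0,Z^1,Z^2)$. Put
$$\chi=\prod_{i=1}^2\zeta\Big(\frac{|y^i-o^i|}{r_i}\Big),\qquad \eta=\frac{\langle Z^0,\mathbf 1\rangle}{2h},\qquad v=\varsigma_j\big[(1-\mu_k^3)Z^1+\mu_k^3Z^2\big],$$
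$$\omega=\rho_j^{-2.08}\big(\eta|y-o|^2-2\langle y-o,v\rangle\big).$$
Let $\Gamma(y)$ be half the squared distance to the root's quarter-box, and set
$$F^0[Z]=-\tau+\Gamma(y)+\sum_k\Big[w_k+\sum_{\text{boxes of }k}\chi\,(a_k\omega-w_k\eta)\Big].$$

Finally, we stop time. Put $t_*=t_{\rm end}-\theta_\ell$. Choose a smooth $\sigma\le t_{\rm end}$ with $\sigma(\tau)=\tau$ for $\tau\le t_*+1$, $0\le\sigma'\le1$ and $|\sigma''|\le C/\theta_\ell$. Define
$$F[Z](\tau,y)=F^0[Z](\sigma(\tau),y)+\tfrac12(\tau-t_*)_+^2.$$

**Lemma 2 (The valley).**

1. $F[0]$ has a 2-Lipschitz gradient. The function $F[Z]-F[0]$ is linear in $Z$ and vanishes for $\tau\le0$. Its gradient is $R$-Lipschitz if $|Z_c|\le R\sqrt D$ for all $c$.
2. Suppose $|Z_c-z_c(u)|\le2\rho(c)^{-2}\sqrt D$ for all $c$. Then $F[Z](0)-\inf F[Z]\le4\rho_0^{1.5}T$. Moreover, $|\nabla F[Z](\tau,y)|\le1/4$ implies that $y$ lies in the true box of $k_\star$.

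An approximately stationary point therefore reveals the final key $u_{k_\star}$.

## 3 Sharing the Valley Among the Workers

### 3.1 Noise: a short transcript watches few cells

Take two groups of $\nu$ workers, with parameter tables $X$ and $Y$. Worker $i$ of the first group receives the tables with cells
$$X_c+\sqrt\nu\,\rho(c)^{-3}g_{ic}.$$
The second group is defined in the same way, with $Y$ and an independent copy of the noise $g$.

The noise is a smoothly truncated Gaussian. Put
$$s=\nu^{-1/2}\sum_ig_i,\qquad \varphi_c(a)=\zeta\Big(\frac{|a|}{\rho(c)\sqrt D}\Big)^2,\qquad W(a)=\prod_c\varphi_c(a_c).$$
The law of $g$ has density proportional to $W(s)\prod_iW(g_i)$ relative to the standard Gaussian. Hence, surely,
$$|g_{ic}|\le\rho(c)\sqrt D\quad\text{and}\quad|s_c|\le\rho(c)\sqrt D.\tag{2}$$

Fix a deterministic protocol that sends at most $b$ bits on every input. The inputs producing a given transcript $\pi$ form a product set. The probability of $\pi$ therefore factors as
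$$\Lambda_\pi(X,Y)=\alpha_\pi(X)\beta_\pi(Y),$$
and both factors are smooth. We measure sensitivity to cell $c$ by the Fisher information
$$I_c(X,Y)=\sum_{\pi:\,\Lambda_\pi>0}\frac{|(\nabla_{X_c}-\nabla_{Y_c})\Lambda_\pi|^2}{\Lambda_\pi}.$$

**Lemma 3 (Sensitivity budget).** Let $B=b/\nu+Te^{-\rho_0}$. For all $X,Y$ and every set $S$ of cells,
$$\sum_{c\in S}\rho(c)^{-6}I_c(X,Y)\le C\sqrt{|S|DB}.$$

The budget $b$ is divided by $\nu$, even though truncation makes the workers' inputs dependent.

### 3.2 Masks and decoys: every step must be paid for

**Definition 2 (Hard distribution).** Draw independent uniform keys $u$. Given $u$, draw independent *masks* $r_c$, uniform on $[-1,1]^D$ at marked cells and on $[-2,2]^D$ elsewhere. Set $X=z(u)+r$ and $Y=-r$, and generate the inputs as in Section 3.1.

**Proposition 4.** If a deterministic $b$-bit protocol outputs $u_{k_\star}$ with probability at least $0.98$ under the hard distribution, then
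$$b\ge\tfrac12\rho_0^{-14}\,\nu DT.$$

The proof picks a random step and adds exponentially many (in $d$) alternative continuations of the valley. These decoys fall in cells that the protocol does not watch. The only evidence for the true continuation is then the pointer stored at the chosen step. Reading enough of that pointer costs order $\nu d$ bits.

## 4 Tight Communication Complexity

**Theorem 1 (Lower bound).** There are absolute constants $d_0,c_0,C_0>0$ such that, whenever $d\ge d_0$, $n\ge2$ and $T_-,T_\pm\ge C_0$,
$$\mathrm{Comm}\ge c_0\,d\,\min\{nT_-,\ \sqrt n\,T_\pm,\ T_\pm^2\}.$$
This holds even if every $\nabla(f_i-f)$ is required to be $L_\pm$-Lipschitz.

**Theorem 2 (Upper bound).** If $T_-\ge1$ and $1\le T_\pm\le\sqrt n\,T_-$, then in every dimension
$$\mathrm{Comm}\le C\,d\,\Big(\min\{\sqrt n\,T_\pm,\ T_\pm^2\}+T_-\log(2+T_-/T_\pm)\Big).$$

Applying Theorem 1 with $L_-=L_\pm=L_+/2$, and Theorem 2 with $L_-=L_\pm=L_+$, gives the following.

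**Corollary 1.** Let $d\ge d_0$, $n\ge2$ and $T_+\ge2C_0$. On the class with parameters $(L_+,\Delta)$, the least cost of achieving (1) is
$$\Theta\big(dT_+\min\{\sqrt n,T_+\}\big).$$
The same is true when every $f_i$ is required to be $L_+$-smooth.

### 4.1 Consequences for permutation compressors

Suppose $T_\pm\ge\sqrt n$. By Theorem 1, an average worker must send
$$\Omega\Big(\frac\Delta\varepsilon\min\Big\{dL_-,\frac d{\sqrt n}L_\pm\Big\}\Big)\ \text{ bits.}$$

**Many parameters ($d\ge n$).** MARINA with Perm$K$ matches this bound, up to the length of a float, whenever $L_\pm\ge L_-/\sqrt n$. An $n$-fold saving over gradient descent is possible only if $L_\pm=O(L_-/\sqrt n)$, and Perm$K$ achieves it there.

**Many workers ($d\le n$).** The same bound holds however large $n$ is relative to $d$. Perm$K$ matches it when $L_\pm\ge\sqrt nL_-/d$. Its remaining term comes from having every worker speak in every round, which Theorem 2 avoids.

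We do not claim that the additive term of Theorem 2 is necessary. It is dominated once $L_\pm\ge L_-\log n/\sqrt n$. The smallest valid $d_0$ remains open.

# Appendix

## A Missing Proofs

Logarithms are natural, and $G$ is a standard Gaussian vector with law $\gamma$. We use four classical facts.

- **Gibbs' inequality.** $\log\mathrm E_Qw\ge\mathrm E_P\log w-\mathrm{KL}(P\|Q)$ for $w\ge0$.
- **Talagrand's transport inequality.** Any $a\sim P$ can be coupled with $G$ so that $\mathrm E|a-G|^2\le2\mathrm{KL}(P\|\gamma)$.
- **Anderson's inequality.** $\mathrm E\varphi(G+v)\le\mathrm E\varphi(G)$ if $\varphi\ge0$ is radially nonincreasing.
- **The log-Sobolev inequality on a cube.** For the uniform law on $[-1,1]^D$, $\mathrm{Ent}(\phi^2)\le C\,\mathrm E|\nabla\phi|^2$, with $C$ independent of $D$.

### A.1 Proof of Lemma 1

By comparing volumes, a maximal $2\rho_j$-separated subset of the cube has at least $(\rho_{j+1}/(C\rho_j))^h\ge N_j$ points.

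**Part 1.** We have $(\rho_j/\rho_0)^{1.5}\le P_j\le2(\rho_j/\rho_0)^{1.5}$. A full subtree at level $j$ has $P_j/P_i$ ordinary nodes of level $i$, and at most that many terminal ones. Its duration is therefore at most
$$P_j\sum_{i\le j}6\theta_i/P_i=o(1)\rho_0^{1.5}P_j\le\rho_j^{1.5}.$$
Summing over the root's ordinary children, and adding $6\theta_{\ell+1}\le\rho_\ell^{1.5}\le\rho_0^{1.5}T$, bounds $t_{\rm end}$.

**Part 2.** Keys of level $j$ have norm at most $\rho_{j+1}/256$. The parent's quarter-box has radii $\rho_{j+1}/4$ and $\rho_{j+2}/32$. A child's box extends at most $\rho_{j+1}/8$ from the parent's center in each register, with one exception. A terminal child extends $\rho_{j+2}/64$ in the parent's wide register. This proves containment. Disjointness follows by induction from the separation of the keys.

**Part 3.** If $k$ has children, then $|u_{k+1}|\le\rho_j/256$. Otherwise $u_{k+1}$ lies in the wide register of $k$. Its norm is at most $\rho_{j+1}/256$ for ordinary $k$, and at most $\rho_{j+2}/256$ for terminal $k$. The vector $b_k$ lies in the wide register and has norm at most $\rho_{j+1}/128$. All these vectors fit in the quarter-box.

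Finally, $k-1$ and its ancestors are exactly the proper ancestors of $k$ together with the nodes retired by $k$. This gives the identity. ∎

### A.2 Proof of Lemma 2

**Part 1.** During slot $k$, the only *active* nodes (those with nonzero weights) are $k$, its ancestors and the nodes it retires. There are at most two per level, and $y$ lies in at most one box of each.

Consider a node with $\rho=\rho_j$. On $[0,t_{\rm end}]$, Lemma 1 gives
$$0\le a_k\le w_k\le\rho^{1.62},\qquad |a_k'|\le C\rho^{0.014}.$$
The second bound uses that consecutive nodes differ by at most one level and that $\theta_j/\theta_{j-1}\le\rho^{0.014}$.

All ramps and radii associated with the node have length at least $\rho$. If $|Z_c|\le\sqrt D$, the derivatives of $\omega$ of order $i\le2$ have operator norm at most $C\rho^{-0.039-i}$ on the box. Hence the derivatives of order $i\le2$ of $\chi(a_k\omega-w_k\eta)$ have operator norm at most
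$$C\rho^{1.62-i}|Z_c|/\sqrt D.\tag{3}$$
Likewise $|w_k^{(i)}|\le C\rho^{1.62-i}$. For $i=2$, these coefficients sum to $o(1)$ over the levels. The same is true of the terms containing $\sigma''$, since $\rho_{\ell+1}^{0.62}/\theta_\ell=o(1)$. As $\Gamma$ and $\frac12(\tau-t_*)_+^2$ are 1-smooth, Part 1 follows.

**Part 2.** First take $Z=z(u)$. Let $\chi_s$ be the sum of the cutoffs over the boxes of $s$ whose cell is marked. Then
$$F^0=-\tau+\Gamma+\sum_s\big[w_s(1-\chi_s)+a_s\chi_s\omega_s\big].$$
In slot $k$, only $a_{k-1}$ and $a_k$ can be nonzero. Also $a_k\le6\theta_j$ while $\omega_k$ changes. The estimates above therefore give
$$\partial_\tau F^0=-1+\sum_sw_s'(1-\chi_s)+o(1).\tag{4}$$

**Claim.** If $\tau\le t_{\rm end}$ and $|\nabla_yF^0|\le1$, then $|\partial_\tau F^0|\ge1/2$. If the derivative is negative in slot $k$, then $\chi_k(y)=1$.

The case $\tau\le0$ is immediate. Outside the root's half-box, $|\nabla\Gamma|\ge\rho_{\ell+1}/4$, which dominates (3). So $y$ lies in that half-box, and (4) settles slot $0$.

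Let $k\ge1$ have level $j$ and parent $\bar k$, and write $\rho=\rho_j$. Define the *leading node* $l$ to be $k-1$ in phase 1, and $k$ in phases 2 and 3. Then $w_l'\ge2$ and $a_l\ge2\rho(l)^{1.4}$.

*Case 1: $\chi_l(y)\le4\rho^{-0.3}$.* In phases 1 and 3 every $w_s'$ is nonnegative, so (4) gives $\partial_\tau F^0\ge1-o(1)$.

In phase 2, only the retired weights decrease. Before multiplication by $1-\mu_k^2$, their sum is at most
$$(i_k-1)\rho^{1.6}+C\rho^{1.5}+2\rho^{1.615/1.01}\le i_k\rho^{1.6}.$$
The last term on the left accounts for the preceding sibling's terminal child. The growth of $w_k$ thus compensates for the decrease, and
$$\partial_\tau F^0\ge-1+2(1-\chi_k)-(\mu_k^2)'\,i_k\rho^{1.6}\chi_k-o(1)\ge1-o(1),$$
because $1.62-1.4-0.3<0$.

*Case 2: $\chi_l(y)>4\rho^{-0.3}$.* Then $y$ lies in a box of $\bar k$, with center $o_{\bar k}+\delta$, say. By Lemma 1 and the indexing of the cells, the following hold on this box.

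- For each proper ancestor $s$ of $\bar k$, $\chi_s$ is constantly $0$ or constantly $1$.
- For every other active $s$, $\chi_s$ is either zero or the cutoff of the true box translated by $\delta$.
- Among the latter nodes, only $\bar k$ and $k$ can have zero cutoff. If $k$ does, so does $\bar k$.

Put $p=\delta+o_k+(1-\mu_k^3)b_k+\mu_k^3u_{k+1}$. By Lemma 1, $p$ lies in the quarter-box of each translated cutoff, so $\langle\nabla\chi_s,y-p\rangle\le0$. Whenever $a_s\chi_s\ne0$, we have $\nabla_y\omega_s=2\rho(s)^{-2.08}(y-p)$. Moreover, $w_s\ge a_s|\omega_s|$, and $p$ minimizes the convex function $\Gamma$. Therefore
$$|y-p|\ge\langle\nabla_yF^0,y-p\rangle\ge2a_l\chi_l\,\rho(l)^{-2.08}|y-p|^2.$$
It follows that $\chi_l|y-p|\le\rho^{0.69}$, so $|y-p|<\rho^{0.99}/4$.

All radii involved are at least $\rho^{0.99}$. Hence every translated cutoff equals $1$ at $y$. If all proper ancestors of $k$ have cutoff $1$, so do all active nodes, and (4) gives $-1+o(1)$. Otherwise some proper ancestor contributes $w_s'=2$ to (4). No node contributes negatively, so (4) gives at least $1-o(1)$. This proves the claim.

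Now allow the perturbation of $Z$. By (3), it changes values and gradients by $o(1)$. The unperturbed function is at least $-t_{\rm end}(1+o(1))$, and $F[Z](0)=0$. This gives the gap bound.

Suppose $|\nabla F[Z]|\le1/4$. The claim applies at $(\sigma(\tau),y)$ and excludes $\tau\le t_*$. For $\tau>t_*$, its positive alternative would give
$$\partial_\tau F[Z]\ge\sigma'(\tau)(\tfrac12-o(1))+(\tau-t_*)>\tfrac14.$$
Thus $\chi_{k_\star}(y)=1$. The only box of $k_\star$ with a marked cell is the true one. ∎

### A.3 Proof of Lemma 3

We first show that a small random shift costs little Gaussian mass.

**Lemma 5.** Let $0\le w\le1$ and $\mathrm Ew(G)=e^{-\delta}>0$. Let $V$ be a centered Gaussian with covariance $tI$ on a $q$-dimensional subspace, where $t\le1/2$. Then
$$\mathrm E_V\log\mathrm E_Gw(G+V)\ge-\delta-t\sqrt{2q\delta}-t^2q/2.$$

*Proof.* Let $a$ have density $e^\delta w$ relative to $\gamma$. Its divergence from $\gamma$ is $\delta+\mathrm E\log w(a)\le\delta$. Couple it with $G$ so that $\mathrm E|a-G|^2\le2\delta$.

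Realize $V$ as the projection of $tG+\sqrt{t(1-t)}\,G'$ onto the subspace, with $G'$ an independent Gaussian. Then
$$\mathrm I(a;V)\le\mathrm I(G;V)=-\tfrac q2\log(1-t)\le\tfrac q2(t+t^2),\qquad \mathrm E\langle a,V\rangle\ge tq-t\sqrt{2q\delta}.$$
Apply Gibbs' inequality to the law of $a$ given $V$, with reference $N(V,I)$, and average over $V$. The resulting lower bound is $-\delta-\mathrm I(a;V)+\mathrm E\langle a,V\rangle-tq/2$. Substituting the two estimates finishes the proof. ∎

**Step 1: truncation is cheap.** Write the noise density as $W(s)\prod_iW(g_i)/(Z_0^\nu Z_1)$, where $Z_0=\mathrm EW(G)$. It factors over cells.

Without the factor $W(s)$, the $g_{ic}$ are independent and spherically symmetric, with radii stochastically smaller than Gaussian ones. So $\mathrm Ee^{\langle a,s_c\rangle}\le e^{|a|^2/2}$, and hence $\mathrm Ee^{|s_c|^2/4}\le2^{D/2}$. It follows that
$$\Pr(|s_c|>\rho(c)\sqrt D/2)\le p_c:=e^{-\rho(c)^2D/20}.$$
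The same bound holds for a standard Gaussian in $\mathbb R^D$.

Each level has at most $2T$ nodes, so level $j$ has at most $2T\rho_j^D$ cells. With $\kappa=Te^{-\rho_0}$, we get $\sum_cp_c=o(1)\kappa$. In particular, $-\log Z_0\le\kappa$ and $-\log Z_1\le\kappa$.

Restoring $W(s)$ multiplies each cell's density by at most $2\varphi_c(s_c)$, so $\mathrm E|s_c|^2\le2D$. Put
$$e_c=\nabla\log\varphi_c(s_c)+\nu^{-1/2}\sum_i\nabla\log\varphi_c(g_{ic}).$$
The function $|\nabla\varphi_c|^2/\varphi_c$ is bounded by $C$ and vanishes inside radius $\rho(c)\sqrt D/2$. Before $W(s)$ is restored, the summands indexed by $i$ are independent and centered. Hence $\mathrm E|e_c|^2\le Cp_c$.

Differentiating the density gives
$$\nabla_{X_c}\log\alpha_\pi=\rho(c)^3\,\mathrm E[s_c-e_c\mid\pi].$$
Let $q=|S|D$. Since $\sum_{c\in S}\mathrm E|e_c|^2\le\min\{q,\kappa\}\le\sqrt{qB}$, it suffices to prove, for each group,
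$$M:=\mathrm E|m_\pi|^2\le14\sqrt{qB},\qquad m_\pi:=\mathrm E[s_S\mid\pi].\tag{5}$$

**Step 2: proof of (5).** If $B>q/4$, use $M\le2q$. Otherwise put $t=\sqrt{B/q}\le1/2$.

Condition on the other group's noise, which on average only increases $M$. Each transcript is now a product set $\prod_iA_{i,\pi}$ in the variables $g_i$. Let $H\le b$ be the entropy of the transcript, put $\kappa_0=-\log Z_0$, and define
$$\lambda_\pi(v)=\prod_i\mathrm E\big[(\mathbf 1_{A_{i,\pi}}W)(G+v/\sqrt\nu)\big].$$
Set $v_\pi=tm_\pi/2$ and $\bar\delta=\mathrm E[-\log\lambda_\pi(v_\pi)]$.

Shifting every $g_i$ by $v/\sqrt\nu$ multiplies the Gaussian density by $e^{\langle v,s\rangle-|v|^2/2}$. Gibbs' inequality for the law of $g$ given $\pi$, together with $W(s)\le1$, gives
$$\bar\delta\le H+\nu\kappa_0+\kappa-\mathrm E\langle v_\pi,s\rangle+\tfrac12\mathrm E|v_\pi|^2\le H+\nu\kappa_0+\kappa-\tfrac38tM.\tag{6}$$
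In particular, $\bar\delta/\nu\le2B$.

Let $V\sim N(0,tI)$ on the coordinates of $S$. By Anderson's inequality in each cell, $\sum_\pi\lambda_\pi(v)\le Z_0^\nu$ for all $v$. So $Z_0^{-\nu}\mathrm E_V\lambda_\pi(V)$ is a subprobability distribution on transcripts, which implies
$$H+\nu\kappa_0\le\mathrm E[-\log\mathrm E_V\lambda_\pi(V)].$$
Gibbs' inequality also gives
$$\log\mathrm E_V\lambda_\pi(V)\ge\mathrm E_V\log\lambda_\pi(v_\pi+V)-|v_\pi|^2/(2t).$$
Apply Lemma 5 with variance $t/\nu$ to each factor of $\lambda_\pi$, and then use Cauchy–Schwarz. This yields
$$H+\nu\kappa_0\le\bar\delta+t\sqrt{2q\bar\delta/\nu}+\tfrac12t^2q+\tfrac18tM.\tag{7}$$
Adding (6) and (7) gives $tM/4\le\kappa+2t\sqrt{qB}+t^2q/2$. Since $\kappa\le B$, this proves (5). ∎

### A.4 Proof of Proposition 4

Suppose the bound fails. Then $B\le\rho_0^{-14}DT$. Choose a uniformly random step $k$, independently of the hard distribution, and call the joint law $\mathsf P_0$.

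**Step 1: little is learned about the chosen cell.** Let $c$ be the marked cell of $k$. Lemma 3, applied to the marked cells of all $T$ steps, gives $\mathrm EI_c\le CD/\rho_0$.

Write $\bar\Lambda_\pi$ and $\bar\beta_\pi$ for the averages of $\Lambda_\pi$ and $\beta_\pi$ over $r_c\in[-1,1]^D$, with the keys and the other masks fixed. Apply the log-Sobolev inequality to the locally Lipschitz function $\sqrt{\Lambda_\pi}$ and sum over $\pi$. This gives
$$\mathrm E\log(\Lambda_\pi/\bar\Lambda_\pi)\le D.$$
The negative part of this logarithm has mean at most 1. By Markov's inequality, $\bar\Lambda_\pi\ge e^{-20D}\Lambda_\pi$ with probability at least $0.9$.

Given $\pi$, $k$, the keys and the other masks, draw $r_c'$ independently from the conditional law of $r_c$. Let $X'$ be the resulting table, and let $U$ be the probability over $r_c'$ that $\alpha_\pi(X')\le\alpha_\pi(X)$. Since $X$ and $X'$ are conditionally identically distributed, $U\ge0.1$ with probability at least $0.9$. By the definition of $U$, $U\bar\Lambda_\pi\le\alpha_\pi(X)\bar\beta_\pi$.

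Consequently, with $\mathsf P_0$-probability at least $0.78$,
$$\text{the output is }u_{k_\star}\quad\text{and}\quad\bar\beta_\pi\ge\tfrac1{10}e^{-20D}\beta_\pi(Y).\tag{8}$$

**Step 2: decoys.** Let $\mathcal K$ consist of the later siblings of $k$ and of its ancestors. It contains $k_\star$ and at most $m_j$ nodes of level $j$. Let $\mathcal T$ consist of the nodes in $\mathcal K$ and their terminal children.

By the definition of $z(u)$, the keys in $\mathcal K$ affect only the tables in $\mathcal T$ and the content of the cell $c$. The position of the marked cell of a table in $\mathcal T$ is *controlled* by exactly one key in $\mathcal K$, and each key controls at most two tables. The position and content of a marked cell depend on at most five keys: those of the node, its parent, the next node and the retired nodes.

Put $J=\lceil\rho_0^{h/2000}\rceil$. Independently for each $s\in\mathcal K$, extend $u_s^1=u_s$ to a uniformly random list of $J$ distinct keys $u_s^1,\dots,u_s^J$. Set $u_s^i=u_s$ outside $\mathcal K$.

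The cells of $\mathcal T$ marked by $u^2,\dots,u^J$ are the *decoy cells*. They are distinct from each other and from the cells marked by $u$. Let $\Xi$ hold their contents and be zero elsewhere.

We need the following estimate. Suppose that, given all keys, the mask laws at the decoy cells are replaced by independent laws of density at most $2^D$ relative to the uniform law on $[-2,2]^D$. Condition on $u$, $k$ and $a\le5$ specified decoy keys, and average over the other decoy keys. Then the density $\mathcal L$ of the masks relative to their $\mathsf P_0$-law satisfies
$$\mathrm E_0\mathcal L^2\le4^{aD}(1+o(1)).\tag{9}$$

To prove (9), expand the square using two independent families of decoys. Cells not shared by the families contribute a factor 1. Each shared key contributes at most $4^D$. Expose the unspecified keys of the second family one at a time. At level $j$, each is shared with conditional probability at most $2J/N_j$. Thus
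$$\mathrm E_0\mathcal L^2\le4^{aD}\exp\Big(2\cdot4^DJ^2\sum_jm_j/N_j\Big),$$
and the argument of the exponential is $o(1)$.

Let $\mathsf P_1$ be the law in which the decoy masks are uniform on $[-1,1]^D$, still with $X=z(u)+r$ and $Y=-r$. By (9) with $a=0$, the laws of $(u,k,r,\pi)$ under $\mathsf P_0$ and $\mathsf P_1$ differ by $o(1)$ in total variation. So (8) has $\mathsf P_1$-probability at least $0.77$.

**Step 3: the decoys go unnoticed.** Let $\mathcal H$ be the Euclidean distance between the vectors $\big(\sqrt{\Lambda_\pi(X,Y)}\big)_\pi$ and $\big(\sqrt{\Lambda_\pi(X+\Xi,Y-\Xi)}\big)_\pi$.

Move $r$ to $r+\Xi$ one cell at a time, along segments, in a fixed order of the pairs (table, copy). Cell $c'$ contributes to $\mathcal H$ at most $\sqrt D/2$ times the average of $\sqrt{I_{c'}}$ along its segment.

At every intermediate point, each decoy mask is uniform on a translate of $[-1,1]^D$ inside $[-2,2]^D$. Condition on the keys that determine $c'$ and its content. Then (9) and Cauchy–Schwarz bound the expectation of $\sqrt{I_{c'}}$ at that point, given $u$ and $k$, by
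$$2^{5D+1}\big(\mathrm E_0[I_{c'}\mid u,k]\big)^{1/2}.$$
In this last expectation, the decoy keys are independent of $r$ given $u$ and $k$.

Let $S_j$ be the set of cells obtained from marked cells by changing one key of level $j$ in the index. Then $|S_j|\le4TN_j$. A fixed node of level $j$ belongs to $\mathcal K$ with probability at most $P_{j+1}/T$. Each of its decoy keys is uniform over $N_j-1$ values. By Lemma 3 and $B\le DT$, the sum over decoy cells controlled at level $j$ satisfies
$$\mathrm E_0\sum_{c'}I_{c'}\le\frac{P_{j+1}}T\cdot\frac{2J}{N_j}\cdot C\rho_j^6\sqrt{TN_jDB}\le\frac{CJD\rho_j^{7.6}}{\sqrt{N_j}}.$$
There are at most $2m_jJ$ such cells. Another application of Cauchy–Schwarz gives
$$\mathrm E_1\mathcal H\le C\,2^{5D}DJ\sum_j\rho_j^4N_j^{-1/4}\le C\sum_j\rho_j^{-h/4000}=o(1).$$
Here we used $h\ge16000$ and $2^{5D}D\le\rho_0^{h/4000}$.

Given the parameters, the event $\Lambda_\pi(X+\Xi,Y-\Xi)<\Lambda_\pi(X,Y)/4$ has probability at most $4\mathcal H^2\le6\mathcal H$. The event $\beta_\pi(Y-\Xi)>10\beta_\pi(Y)$ has probability at most $0.1$, because $\sum_\pi\alpha_\pi(X)\beta_\pi(Y-\Xi)=1$. Hence, with $\mathsf P_1$-probability at least $0.89$,
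$$\alpha_\pi(X+\Xi)\ge\alpha_\pi(X)/40.\tag{10}$$

**Step 4: symmetry.** Events (8) and (10) hold together with probability at least $1/2$. Therefore
$$\mathrm E_1\sum_\pi\alpha_\pi(X+\Xi)\,\bar\beta_\pi\,\mathbf 1\{\pi\text{ outputs }u^1_{k_\star}\}\ge\frac{e^{-20D}}{800}.\tag{11}$$
The left side is the success probability when the protocol is run with parameters $X+\Xi$ and $Y$, after $Y_c$ is resampled independently.

In this experiment, $X_c$ is conditionally independent of the other parameters given the keys and $k$. Its density is at most $2^D$ relative to the uniform law on $[-2,2]^D$. Replacing it by that uniform law reduces the success probability by a factor of at most $2^D$.

After the replacement, the law of the parameters given the keys is invariant under permutations of $u^1,\dots,u^J$. Indeed, the tables in $\mathcal T$ contain all $J$ copies, masked in the same way, and the other tables do not depend on the keys in $\mathcal K$. The copies are exchangeable and their final keys are distinct. So the success probability is now at most $1/J$.

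The left side of (11) is thus at most $2^D/J$. This gives $\rho_0^{h/2000}\le800\,(2e^{20})^{6h}$, which is false for a sufficiently large absolute $\rho_0$. ∎

### A.5 Proof of Theorem 1

Fix $\rho_0$, and let $1\le\nu\le n/2$. Draw the $2\nu$ inputs $Z_1,\dots,Z_{2\nu}$ of Definition 2. Put $q=\lfloor n/(2\nu)\rfloor$. For each $i$, give $q$ workers the function $F[\frac n{q\nu}Z_i]$. Give $F[0]$ to any remaining workers. Note that $n/(q\nu)\le4$.

The average function is $F[Z]$ with $Z=\frac1\nu\sum_iZ_i$. The masks cancel, so (2) gives
$$|Z_c-z_c(u)|\le2\rho(c)^{-2}\sqrt D,\qquad |(Z_i)_c|\le3\sqrt{\nu D}.$$
By Lemma 2, the average is 4-smooth and has gap at most $4\rho_0^{1.5}T$. Each local function differs from it by a $C\sqrt\nu$-smooth function. The initial gradients do not depend on the inputs.

Replace every function $\phi$ by $40\sqrt\varepsilon\,\lambda\,\phi(\cdot/\lambda)$, with $\lambda$ chosen to make the gap bound equal to $\Delta$. For an absolute constant $C_0$, Assumptions 1 and 2, the latter in its individual form, then hold surely provided that
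$$C_0T\le\min\{T_-,\ T_\pm/\sqrt\nu\}.\tag{12}$$

Suppose a protocol achieves (1). With probability at least $0.99$, its output satisfies $|\nabla f(\hat x)|\le10\sqrt\varepsilon$. By Lemma 2, this output determines $u_{k_\star}$.

Stop the protocol at 100 times its cost, and fix its randomness so that it succeeds with probability at least $0.98$ under the hard distribution. Merge workers with the same input, and extend the message rules arbitrarily to all tables. Proposition 4 shows that the cost is $\Omega(\nu dT)$.

Take $\nu=\min\{\lfloor n/2\rfloor,\lfloor T_\pm^2/C_0^2\rfloor\}$ and the largest admissible $T$ satisfying (12). Then
$$\nu T=\Omega(\min\{\nu T_-,\sqrt\nu\,T_\pm\})=\Omega(\min\{nT_-,\sqrt n\,T_\pm,T_\pm^2\}).\qquad∎$$

### A.6 Proof of Theorem 2

The convergence argument is the standard one for MARINA. We add worker sampling and count bits.

**Sending vectors.** To send $v_1,\dots,v_M$ at precision $\xi$, round their coordinates independently and without bias to the grid $(\xi/\sqrt d)\mathbb Z$. Each rounding error has norm at most $\xi$ and variance at most $\xi^2/4$.

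A uniformly chosen sender writes its integer vector, and the others write their differences from it. An integer $a$ takes $O(\log(2+|a|))$ bits. The expected cost is at most
$$Cd\log\Big(2+\frac{\sum_i|v_i|^2}{M\xi^2}\Big)+Cd\sum_i\Big(1+\frac{|v_i-\bar v|^2}{\xi^2}\Big),\tag{13}$$
where $\bar v$ is the average of the $v_i$.

**The method.** Put
$$S=\lceil8T_-\rceil,\qquad R=\min\{S,\lceil\sqrt n\,T_-/T_\pm\rceil\},\qquad M=\lceil2RL_\pm^2/L_-^2\rceil.$$
Start from $x^0=0$ and $g^0=\nabla f(0)$. For $t<S$, let $x^{t+1}=x^t+\delta^t$ with $\delta^t=-g^t/(2L_-)$. For $0<t<S$, form $g^t$ as follows.

- If $R$ divides $t$, *refresh*. Every worker sends the difference between $\nabla f_i(x^t)$ and its estimate from the previous refresh (initially $\nabla f_i(0)$), at precision $\sqrt{n\varepsilon}$. Let $g^t$ be the average of the updated estimates.
- Otherwise, sample $M$ workers independently and uniformly. They send $\nabla f_i(x^t)-\nabla f_i(x^{t-1})$ at precision $L_\pm|\delta^{t-1}|$, or nothing if $\delta^{t-1}=0$. Add their average to $g^{t-1}$.

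Output a uniformly random iterate among $x^0,\dots,x^{S-1}$.

**Convergence.** The errors since the last refresh are martingale differences. Hence
$$\sum_t\mathrm E|g^t-\nabla f(x^t)|^2\le\frac{S\varepsilon}4+\frac{2RL_\pm^2}M\sum_t\mathrm E|\delta^t|^2\le\frac{S\varepsilon}4+L_-^2\sum_t\mathrm E|\delta^t|^2.$$
Smoothness gives
$$f(x^{t+1})\le f(x^t)-\frac{|\nabla f(x^t)|^2}{4L_-}-\frac{L_-}2|\delta^t|^2+\frac{|g^t-\nabla f(x^t)|^2}{4L_-}.$$
Summing over $t$, we obtain
$$\sum_t\mathrm E|\nabla f(x^t)|^2+L_-^2\sum_t\mathrm E|\delta^t|^2\le4L_-\Delta+S\varepsilon/4\le S\varepsilon.\tag{14}$$
This proves (1).

**Cost.** By (13), the iterations without a refresh cost at most $CdS(M+\log(2+L_-/L_\pm))$. This is within the claimed bound.

If $R=S$, there are no refreshes. Otherwise $R\asymp\sqrt n\,T_-/T_\pm$ and $\sqrt n\le CT_\pm$. The squared displacement between consecutive refreshes is at most $R$ times the sum of the intervening $|\delta^t|^2$. By (13), (14) and concavity of the logarithm, all refreshes together cost at most
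$$Cd\Big(\frac{nS}R+\frac{RSL_\pm^2}{L_-^2}+\frac SR\log\Big(3+\frac{R^2(L_-^2+L_\pm^2)}{nL_-^2}\Big)\Big)\le Cd\big(\sqrt n\,T_\pm+T_-\log(2+T_-/T_\pm)\big).$$
Since $\sqrt n\,T_\pm\le CT_\pm^2$ in this case, the theorem follows. ∎
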